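\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Momentum versus batch size: sharp bounds for Schatten-family methods
under iterate-dependent noise covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum is often regarded as a substitute for large batches. For Schatten-$p$ steepest descent, which includes SGD ($p=2$) and Muon ($p=\infty$), Ma, Zhang and He support this view with a dimension-free $\mathcal O(\epsilon^{-4})$ sample complexity at batch size one. They assume that a single matrix dominates the noise covariance at all points. We determine what remains of their result when the covariance may vary with the iterate and only its size is bounded. For $2<p\le\infty$, every batch size, and optimally tuned constant step size and momentum, we bound from above and below the worst-case number of samples needed to make the average gradient norm at most $\epsilon$. The bounds agree up to constant factors in the sample count and in $\epsilon$, provided that $\epsilon$ is small and the batch variance is at most the smoothness constant times the initial gap. Large batches retain the rate $\epsilon^{-4}$. At batch size one, the dimension-free complexity becomes $\Theta(\epsilon^{-p-2})$ for finite $p$ and is infinite for Muon. On $m\times n$ matrices, small-batch Muon loses a factor $\Theta(\min\{m,n\})$. If the stochastic gradients are mean-square Lipschitz, its dimension-free complexity is finite, but involves their Lipschitz constant in place of that of the true gradient.
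\end{abstract}

\section{Introduction}

Optimizers for neural networks suppress gradient noise in two ways: they average over a batch, and they average over time through momentum. The two are usually treated as interchangeable, so that batch size $B$ and momentum parameter $\theta$ act like one batch of size $N=B/\theta$. For normalized SGD, momentum provably removes the need for large batches \cite{cutkosky}. In the usual picture of the critical batch size \cite{mccandlish}, enlarging the batch can save iterations but not samples.

Ma, Zhang and He \cite{schattor} extend this picture to \emph{Schattor}, a family of momentum steepest descent methods in Schatten-$p$ norms that runs from SGD to Muon \cite{muon}. They consider the problem
\[
\min_{X\in\R^{m\times n}} f(X),
\]
where $\nabla f$ is $L$-Lipschitz from the $S_p$-norm to the dual $S_q$-norm and the initial gap is at most $\Delta_f$. They assume that the noise covariance satisfies $\Sigma(X)\preceq VV^\top$ for one matrix $V$ and all $X$. With $\sigma=\|V\|_{S_q}$, and apart from terms due to the initial momentum, their Theorems 1 and 2 give the dimension-free sample complexity
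\begin{align}\label{eq:source-rate}
\mathcal O\Big(\frac{L\Delta_f}{\epsilon^2}\max\Big\{B,\frac{\sigma^2}{\epsilon^2}\Big\}\Big).
\end{align}
The martingale inequality behind this bound needs the same $V$ along the trajectory. We ask how much of \eqref{eq:source-rate} can be kept without a common $V$. The answer involves three ingredients.

\begin{enumerate}[leftmargin=.8cm]
\item[(i)] \textbf{Pointwise covariance bound.} We assume only that $\|\Sigma(X)^{1/2}\|_{S_q}\le\sigma$ at each $X$, so the noisy directions may change during training. For $q=1$, this is the quantity behind the gradient noise scale of \cite{naganuma}. A batch is drawn at one point and is unaffected by the relaxation. Momentum mixes samples from many points.

\item[(ii)] \textbf{Two Lipschitz constants.} We let $\Lambda\in[L,\infty]$ be the mean-square Lipschitz constant of the stochastic gradient, and put $\lambda=\Lambda/L$. It limits how fast the noise can change. The case $\Lambda=\infty$ imposes no restriction, as in \cite{schattor}.

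\item[(iii)] \textbf{Effective batch size.} A momentum window containing $N=B/\theta$ samples turns out to be worth a batch of size
\begin{align}\label{eq:Phi}
\Phi(N):=N^{2/p}\,\min\Big\{N,\ \max\Big\{B,\ \frac{N^{1+1/p}}{\lambda}\Big\}\Big\}^{1-2/p}.
\end{align}
For $\Lambda=\infty$ this is $B\theta^{-2/p}$, which equals $B/\theta$ for SGD and only $B$ for Muon.
\end{enumerate}

The closest lower bounds do not show this effect. They either assume a fixed covariance bound \cite{tao1,tao2}, under which momentum does replace batching, or only a moment bound on the norm of the noise \cite{hubler,xie,zhanglin}, under which batching is not dimension-free either. Appendix \ref{apx:related} discusses these works and the origins of our techniques.

\medskip
\noindent\textbf{Contributions.} Let $s=\sigma/\epsilon$. The results below concern the two single-block methods of \cite{schattor}, with constant step size and momentum, and the average gradient norm used there. In this summary we assume that $L\Delta_f/\epsilon^2$ exceeds a constant and that $\sigma^2/B\le L\Delta_f$. Constants may depend on $p$.
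\begin{itemize}[leftmargin=.6cm]
\item For $2<p<\infty$, the best dimension-free sample complexity of either method at batch size $B$ is
\begin{align}\label{eq:main}
\Theta\bigg(\frac{L\Delta_f}{\epsilon^2}\max\Big\{B,\ s^2,\ \min\Big\{\frac{s^p}{B^{p/2-1}},\ \big(s^2\lambda^{1-2/p}\big)^{\frac{p^2}{(p-1)(p+2)}}\Big\}\Big\}\bigg);
\end{align}
see Theorems \ref{thm:upper} and \ref{thm:lower}. Hence \eqref{eq:source-rate} survives exactly when $B\gtrsim s^2$ or $\lambda\lesssim s^{2/p}$. For $B=1$, $s\ge1$ and $\Lambda=\infty$, the complexity is $\Theta(L\Delta_f\sigma^p\epsilon^{-p-2})$.

\item For $p=\infty$, the same theorems give
\[
\Theta\big(\Lambda\Delta_f\sigma^2\epsilon^{-4}\big)\ \text{ if }B\le cs^2,
\qquad
\Theta\big(L\Delta_fB\epsilon^{-2}\big)\ \text{ if }B\ge Cs^2 .
\]
Thus, when $\Lambda/L$ is large, multiplying the batch size by a constant can divide the \emph{total} number of samples by order $\Lambda/L$. The small-batch lower bound also holds for the best iterate.

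\item For every $p>2$, we construct a convex objective with unbiased sample gradients on which, with probability at least $3/4$, the objective increases at every iteration of the run. The construction applies whenever the averaging is too short in the sense of Theorem \ref{thm:ascent}.

\item The effect is present in every dimension. For $2\le m\le n$, $\Lambda=\infty$ and $B\le cs^2$, Muon has sample complexity $\Theta(mL\Delta_f\sigma^2\epsilon^{-4})$; see Theorem \ref{thm:dimension}. A batch of size $\lceil Cs^2\rceil$ removes the factor $m$.
\end{itemize}
The hard instances may depend on the parameters of the method. Some restriction on the method is unavoidable, because a method that may pause can imitate a large batch.

\medskip
\noindent\textbf{Organization.} Section \ref{sec:pre} fixes the setting and lists the known facts that we use. Section \ref{sec:upper} states the upper bounds, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:proofs} contains the proofs.

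\section{Notation and preliminaries}\label{sec:pre}

We write $\|\cdot\|_{S_r}$ for the Schatten-$r$ norm and $\|\cdot\|_r$ for the vector $\ell_r$-norm. The exponents $p\in[2,\infty]$ and $q\in[1,2]$ satisfy $1/p+1/q=1$, and $1/\infty:=0$. For a random matrix $Y$, let $\|Y\|_{L_2}:=(\E\|Y\|_{S_q}^2)^{1/2}$. The letters $c,C$ denote positive constants that depend at most on $p$ and may change between occurrences. Constants with subscripts stay fixed.

An \emph{instance} consists of a differentiable $f:\R^{m\times n}\to\R$, a starting point $X_0$, and a stochastic gradient $G(X;\xi)$ that satisfy the following assumption. We write $\cE(X;\xi):=G(X;\xi)-\nabla f(X)$ and $\Sigma(X):=\E[\cE(X;\xi)\cE(X;\xi)^\top]$.

\begin{assumption}\label{asp}
For all $X,Y\in\R^{m\times n}$:
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] $f(X_0)-f(X)\le\Delta_f$ and $\|\nabla f(X)-\nabla f(Y)\|_{S_q}\le L\|X-Y\|_{S_p}$;
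\item[(b)] $\E[\cE(X;\xi)]=0$ and $\|\Sigma(X)^{1/2}\|_{S_q}\le\sigma$;
\item[(c)] $\|G(X;\xi)-G(Y;\xi)\|_{L_2}\le\Lambda\|X-Y\|_{S_p}$, where $\Lambda\in[L,\infty]$. This condition is void if $\Lambda=\infty$.
\end{enumerate}
\end{assumption}

Given $\eta>0$, $\theta\in(0,1]$ and an integer $B\ge1$, Algorithms 1 and 2 of \cite{schattor} draw independent samples $\xi_{k,i}$, form $\bar G_k=\frac1B\sum_{i=1}^BG(X_k;\xi_{k,i})$, and set $M_0=\bar G_0$ and
\begin{align}\label{eq:method}
M_k=(1-\theta)M_{k-1}+\theta\bar G_k,\qquad
X_{k+1}=X_k-\rho\big(\|M_k\|_{S_q}\big)\frac{M_k(M_k^\top M_k)^{\frac{q-2}{2}}}{\|M_k\|_{S_q}^{q-1}} .
\end{align}
Negative powers use the pseudoinverse, and the step is zero if $M_k=0$. The step length is $\rho(r)=\eta$ for the \emph{ball oracle} and $\rho(r)=\eta r$ for the \emph{regularization oracle}. By Muon we mean the ball oracle with $p=\infty$. Unless stated otherwise, each result holds for both oracles. Note that
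\[
M_k=\sum_{t=0}^kw_{k,t}\bar G_t,\qquad w_{k,0}:=(1-\theta)^k,\qquad w_{k,t}:=\theta(1-\theta)^{k-t}\quad(1\le t\le k).
\]

The \emph{sample complexity} $\cC_B$ is the infimum of $KB$ over all $(\eta,\theta,K)$ such that
\begin{align}\label{eq:goal}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(X_k)\|_{S_q}\le\epsilon
\end{align}
on every instance of every size. We write $\cC_B^{m,n}$ when the size is fixed. We abbreviate
\[
s:=\frac\sigma\epsilon,\qquad \lambda:=\frac\Lambda L,\qquad T:=\frac{L\Delta_f}{\epsilon^2},\qquad N:=\frac B\theta,\qquad h:=\rho(\epsilon).
\]

We use four known facts.
\begin{enumerate}[leftmargin=1.1cm]
\item[(F1)] For a fixed $X$, independent samples $\xi_i$ and reals $a_i$, we have $\|\sum_ia_i\cE(X;\xi_i)\|_{L_2}^2\le\sigma^2\sum_ia_i^2$. This is \cite[Lemma 4]{schattor} with the weight matrix $(\Sigma(X)+\varepsilon I)^{1-q/2}$ and $\varepsilon\downarrow0$.

\item[(F2)] Matrix martingale differences $D_i$ satisfy $\|\sum_iD_i\|_{L_2}\le2(\sum_i\|D_i\|_{L_2}^q)^{1/q}$. This expresses the martingale type $q$ of $S_q$; see \cite{pisier}. Indeed, let $\E_i$ denote the conditional expectations. The map $(Y_i)\mapsto\sum_i(\E_i-\E_{i-1})Y_i$ from $\ell_q(L_2(S_q))$ to $L_2(S_q)$ has norm at most $2$ for $q=1$ and at most $1$ for $q=2$, and complex interpolation gives the other cases.

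\item[(F3)] Let $\Delta M_k:=M_k-\nabla f(X_k)$. Lemmas 5 and 8 of \cite{schattor} use only the smoothness of $f$. For the ball oracle, and for the regularization oracle with $\eta\le1/(2L)$, they give respectively
\begin{align*}
f(X_{k+1})&\le f(X_k)-\eta\|\nabla f(X_k)\|_{S_q}+2\eta\|\Delta M_k\|_{S_q}+\tfrac12L\eta^2,\\
f(X_{k+1})&\le f(X_k)-\tfrac1{8\eta}\|X_{k+1}-X_k\|_{S_p}^2-\tfrac\eta{16}\|\nabla f(X_k)\|_{S_q}^2+\eta\|\Delta M_k\|_{S_q}^2 .
\end{align*}

\item[(F4)] Suppose that finitely many triples $(x_k,g_k,f_k)\in\R^d\times\R^d\times\R$ satisfy
\[
f_k-f_l-\langle g_l,x_k-x_l\rangle\ge\tfrac1{2\ell}\|g_k-g_l\|_2^2-\tfrac\ell4\big\|x_k-x_l-\tfrac1\ell(g_k-g_l)\big\|_2^2\qquad\forall k,l.
\]
Then some $f$ whose gradient is $\ell$-Lipschitz in the Euclidean norm has $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $\inf f\ge\min_k\{f_k-\|g_k\|_2^2/(2\ell)\}$ \cite{drori,taylor}. The hypothesis holds with $\ell=8\Gamma$ if, for all $k,l$,
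\begin{align}\label{eq:whitney}
\|g_k-g_l\|_2\le\Gamma\|x_k-x_l\|_2,\qquad |f_k-f_l-\langle g_l,x_k-x_l\rangle|\le\Gamma\|x_k-x_l\|_2^2 .
\end{align}
\end{enumerate}

\section{Upper bounds via the effective batch size}\label{sec:upper}

In this section, we extend the guarantees of \cite{schattor} to Assumption \ref{asp}.

\subsection{Moment inequality for the momentum error}

The first lemma is the counterpart of \cite[Lemma 10]{schattor}, with $\Phi(N)$ in place of $N$. Its proof is given in Section \ref{sec:pf-upper}.

\begin{lemma}\label{lem:moment}
Suppose that Assumption \ref{asp} holds, and let $Q:=\sum_{k=1}^{K-1}\E\|X_k-X_{k-1}\|_{S_p}^2$. Then
\[
\sum_{k=0}^{K-1}\E\|\Delta M_k\|_{S_q}^2\le C\Big(\frac{\sigma^2}{B\theta}+\frac{K\sigma^2}{\Phi(N)}+\frac{L^2Q}{\theta^2}\Big).
\]
\end{lemma}

\subsection{Stationarity guarantee}

The function $\Phi$ is continuous and nondecreasing on $[B,\infty)$, and $\Phi(B)=B$. Define
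\[
N_\star(s):=\inf\{N'\ge B:\ \Phi(N')\ge s^2\}\in[B,\infty].
\]
For $p<\infty$, solving this inequality shows that $N_\star(s)$ is the maximum in \eqref{eq:main}. For $p=\infty$, it equals $B$ if $B\ge s^2$ and $\lambda s^2$ otherwise. The next theorem is also proved in Section \ref{sec:pf-upper}.

\begin{theorem}\label{thm:upper}
Let $p\in[2,\infty]$ and $T\ge1$. Then, for every $B\ge1$,
\[
\cC_B\le C\,\frac{L\Delta_f+\sigma^2/B}{\epsilon^2}\,N_\star(Cs).
\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}

In this section, we show that no choice of $\eta$ and $\theta$ does better. A large momentum error is not enough for this, since a noisy direction can still descend on average. We therefore construct noise that reverses the descent when the averaging is short, and then show that long averaging is slow.

\subsection{Noise that makes the method ascend}

The example spreads a constant gradient over many groups of coordinates. Nearly all of the noise is placed on one group, and the noisy group changes cyclically as the iterate moves. Each group is visited about once per momentum window, so its momentum contains few of these noisy samples. The noise is skewed, and on most coordinates these few samples reverse the sign of the momentum. The proof is given in Section \ref{sec:pf-ascent}.

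\begin{theorem}\label{thm:ascent}
Let $p\in(2,\infty]$ and $T\ge4$. There are $c_1\in(0,\frac12]$ and $C_1\ge1$, depending only on $p$, with the following property. Suppose that either
\begin{enumerate}[leftmargin=.9cm]
\item[(i)] $N\le c_1s^2$, or
\item[(ii)] $\theta\le c_1$ and some integer $\tau$ satisfies
\[
\max\Big\{2,\frac{C_1\epsilon N^{1/p}}{\Lambda h}\Big\}\le\tau\le\frac1\theta,\qquad N^{2/p}(B\tau)^{1-2/p}\le c_1s^2 .
\]
\end{enumerate}
Then for every $K$ there is an instance, in which $f$ is convex and each $G(\cdot;\xi)$ is the gradient of a sample loss, such that with probability at least $3/4$,
\[
f(X_0)<f(X_1)<\dots<f(X_K)\qquad\text{and}\qquad\|\nabla f(X_k)\|_{S_q}=2\epsilon\quad\forall k\le K .
\]
\end{theorem}

\subsection{The cost of long averaging}

To escape Theorem \ref{thm:ascent}, the method must take short steps or use a long momentum window. The next lemma shows that both are costly, even without noise. Part (b) holds for every step size. The proof is given in Section \ref{sec:pf-slow}.

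\begin{lemma}\label{lem:slow}
Let $p\in(2,\infty]$ and $T\ge C$.
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] If $K\le\Delta_f/(8\epsilon h)$, there is a noise-free $1\times1$ instance on which $\|\nabla f(X_k)\|_{S_q}=2\epsilon$ for all $k<K$.
\item[(b)] If $K\le cT/\theta$, there is a noise-free $2\times2$ instance on which \eqref{eq:goal} fails.
\end{enumerate}
\end{lemma}

\subsection{Matching lower bounds}

The last two theorems are proved in Section \ref{sec:pf-lower}.

\begin{theorem}\label{thm:lower}
Let $p\in(2,\infty]$ and $T\ge C$. Then, for every $B\ge1$ and $\Lambda\in[L,\infty]$,
\[
\cC_B\ge c\,\frac{L\Delta_f}{\epsilon^2}\,N_\star(cs).
\]
If $p=\infty$ and $B\le cs^2$, then $KB\ge c\Lambda\Delta_f\sigma^2/\epsilon^4$ is necessary even to guarantee $\E\min_{k<K}\|\nabla f(X_k)\|_{S_1}\le\epsilon$ on all instances.
\end{theorem}

For finite $p$, the quantities $N_\star(cs)$ and $N_\star(Cs)$ have the same order. Theorems \ref{thm:upper} and \ref{thm:lower} therefore yield \eqref{eq:main} when $\sigma^2/B\le L\Delta_f$.

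The dimension in Theorem \ref{thm:ascent} is large and depends on all parameters. For Muon we can also determine the loss in each fixed dimension.

\begin{theorem}\label{thm:dimension}
Consider the ball oracle with $p=\infty$ and $\Lambda=\infty$. Let $2\le m\le n$, $T\ge C$ and $B\le cs^2$. Then
\[
c\,m\,\frac{L\Delta_f\sigma^2}{\epsilon^4}\le\cC_B^{m,n}\le C\,m\,\frac{(L\Delta_f+\sigma^2/B)\sigma^2}{\epsilon^4}.
\]
\end{theorem}

\begin{remark}
All our instances are diagonal. The lower bounds thus also apply to $\ell_p$ steepest descent on vectors, including signSGD with momentum \cite{bernstein}. If each coordinate is treated as a block of weight $L$, they apply to the multi-block methods of \cite[Section 5]{schattor}, with the coupling exponent in the role of $p$.
\end{remark}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of the main results in Section \ref{sec:upper}}\label{sec:pf-upper}

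\begin{proof}[\textbf{Proof of Lemma \ref{lem:moment}}]
By (F1), smoothness and induction on $k$, all second moments below are finite. Let $W_k:=\sum_{t=1}^k\sum_{i=1}^B\frac{w_{k,t}}B\cE(X_t;\xi_{t,i})$. Unrolling the momentum gives
\[
\Delta M_k=(1-\theta)^k\Delta M_0+W_k-\sum_{t=1}^k(1-\theta)^{k-t+1}\big(\nabla f(X_t)-\nabla f(X_{t-1})\big).
\]
Consider the squared $L_2$-norms of the three terms, summed over $k<K$. The first sum is at most $\sigma^2/(B\theta)$ by (F1). The third is at most $L^2Q/\theta^2$ by Young's convolution inequality. It remains to bound $W_k$.

Let $P:=\min\{N,\max\{B,N^{1+1/p}/\lambda\}\}$ and $\tau:=\lfloor P/B\rfloor$. Then $1\le\tau\le1/\theta$ and $B\tau\ge P/2$. Split the positive integers into consecutive segments of length $\tau$, and let $t'$ be the first index of the segment containing $t$. Write $W_k=W_k'+W_k''$, where $W_k'$ is defined like $W_k$ with $X_{t'}$ in place of $X_t$.

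The contributions of the segments to $W_k'$ are martingale differences. Number the segments that meet $[1,k]$ backwards by $l=0,1,\dots$. Applying (F1) conditionally on the samples drawn before segment $l$, we bound the $L_2$-norm of its contribution by $\sigma\theta\sqrt{\tau/B}\,e^{-\theta\tau(l-1)_+}$. Since $\sum_{l\ge0}e^{-q\theta\tau(l-1)_+}\le3/(\theta\tau)$, (F2) yields
\[
\|W_k'\|_{L_2}\le6\sigma\theta\sqrt{\tau/B}\,(\theta\tau)^{-1/q}=\frac{6\sigma}{N^{1/p}(B\tau)^{1/2-1/p}}\le\frac{C\sigma}{\sqrt{\Phi(N)}} .
\]

If $\tau=1$, then $W_k''=0$. Otherwise $B\tau\le N^{1+1/p}/\lambda$, which means $\Lambda\tau N^{-1/p}\le L/\theta$. Put $r_t^2:=\E\|X_t-X_{t'}\|_{S_p}^2$. The individual terms of $W_k''$ are martingale differences of $L_2$-norm at most $2\Lambda w_{k,t}r_t/B$. We have $w_{k,t}\le\theta$ for $t\ge1$ and $\sum_tw_{k,t}\le1$, so (F2) and Jensen's inequality give
\[
\|W_k''\|_{L_2}\le4\Lambda B^{-1/p}\Big(\sum_{t=1}^kw_{k,t}^qr_t^q\Big)^{1/q}\le4\Lambda N^{-1/p}\Big(\sum_{t=1}^kw_{k,t}r_t^2\Big)^{1/2}.
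\]
Finally, $\sum_{k\ge t}w_{k,t}\le1$ for $t\ge1$, and $\sum_{t=1}^{K-1}r_t^2\le\tau^2Q$. Hence $\sum_{k<K}\|W_k''\|_{L_2}^2\le16L^2Q/\theta^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
For the ball oracle we have $Q\le K\eta^2$. Summing (F3) and using Lemma \ref{lem:moment} gives
\[
\frac1K\sum_{k<K}\E\|\nabla f(X_k)\|_{S_q}\le\frac{\Delta_f}{\eta K}+C\Big(\frac{L\eta}\theta+\frac\sigma{\sqrt{B\theta K}}+\frac\sigma{\sqrt{\Phi(N)}}\Big),
\]
and we take $\eta=c\theta\epsilon/L$ with $c$ small. For the regularization oracle we take $\eta=c\theta/L$ with $c$ small. The term $-Q/(8\eta)$ from (F3) then absorbs $C\eta L^2Q/\theta^2$, so
\[
\frac1K\sum_{k<K}\E\|\nabla f(X_k)\|_{S_q}^2\le C\Big(\frac{L\Delta_f+\sigma^2/B}{\theta K}+\frac{\sigma^2}{\Phi(N)}\Big).
\]
Let $C'$ be a large constant. We may assume that $N_\star(C's)$ is finite. In both cases \eqref{eq:goal} holds with $\theta=B/N_\star(C's)$ and $K=\lceil C'(L\Delta_f+\sigma^2/B)/(\theta\epsilon^2)\rceil$.
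\end{proof}

\subsection{Proof of the main results in Section \ref{sec:lower}}

From now on $p>2$, so $q<2$. Our instances start at $X_0=0$, depend only on the diagonal $x$ of $X$, and have diagonal stochastic gradients. Since $\|x\|_p\le\|X\|_{S_p}$, it suffices to verify the Lipschitz conditions from $\ell_p$ to $\ell_q$. The matrix $\Sigma(X)$ is diagonal, and $\|\Sigma(X)^{1/2}\|_{S_q}$ is the $\ell_q$-norm of the vector of coordinate standard deviations. Identifying diagonal matrices with vectors, \eqref{eq:method} becomes
\begin{align}\label{eq:diag}
x_{k+1}=x_k-\rho(\|M_k\|_q)\,\psi\big(M_k/\|M_k\|_q\big),\qquad\psi(t):=\sign(t)|t|^{q-1},
\end{align}
where $\psi$ acts on each coordinate and $\psi(0)=0$.

Let $a:=2\epsilon$, and let $\varphi$ be a primitive of
\[
\varphi'(u)=\min\{a,\max\{0,a+Lu/2\}\}.
\]
Then $\varphi$ is convex, $\varphi'$ is $(L/2)$-Lipschitz and equals $a$ on $[0,\infty)$, and $\varphi(0)-\inf\varphi=4\epsilon^2/L$.

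\subsubsection{Proof of Theorem \ref{thm:ascent}}\label{sec:pf-ascent}

We first prescribe the noise as a function of time, and afterwards realize it as a function of the iterate. Let $b:=320a$ and $\gamma:=q/2$, so that $\max\{\frac12,q-1\}\le\gamma<1$. The constant $\delta\in(0,\frac12]$ is fixed in Lemma \ref{lem:skew}. We define a number of groups $R$, amplitudes $A_{i,t}$ for $0\le i<R$ and $t\ge0$, and two probabilities $\pi_0,\pi_1$.
\begin{itemize}[leftmargin=.6cm]
\item In case (i), let $R:=1$, $A_{0,t}:=0$ and $\pi_0=\pi_1:=\delta/N$.
\item In case (ii), let $R:=\lfloor1/(\theta\tau)\rfloor$, so that $\frac12\le\theta R\tau\le1$. Let $\pi_0:=\delta/B$ and $\pi_1:=\delta/(B\tau)$. For $t=l\tau+r$ with $0\le r<\tau$, let
\[
A_{i,t}:=\frac{bR}\tau\min\{r,\tau-r\}\ \text{ if }i\equiv l\pmod R,\qquad A_{i,t}:=0\ \text{ otherwise}.
\]
\end{itemize}
For $e\in\{0,1\}$, let $\zeta^e:=I^e/\pi_e-1$, where $I^e$ is Bernoulli with mean $\pi_e$. Then $\zeta^e$ has mean zero and variance at most $1/\pi_e$. Let $\bar\zeta^e_t$ be an average of $B$ copies of $\zeta^e$, where all copies are independent. The noise in the momentum of a coordinate in group $i$ will have the law of
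\[
Z_{i,k}:=\sum_{t=0}^kw_{k,t}\big(b\bar\zeta^0_t+A_{i,t}\bar\zeta^1_t\big).
\]

\begin{lemma}\label{lem:skew}
There is a $\delta$, depending only on $p$, such that the following holds in case (i), and in case (ii) if $\theta\le\delta^2$. For all $i$ and $k$,
\[
\mathbb P(a+Z_{i,k}\ge0)\le\tfrac1{12},\qquad\E\,\psi(a+Z_{i,k})\le-\tfrac14a^{q-1}.
\]
In case (ii), moreover, $\E Z_{i,k}^2\le Ca^2$.
\end{lemma}

\begin{proof}
Let $v:=(Z_{i,k}+2a)_+$. We first show that $\E v^\gamma\le a^\gamma/12$. For $\nu\ge0$, the variable $\nu(\bar\zeta^e_t+1)$ is a sum of $B$ terms, each equal to $\nu/(B\pi_e)$ with probability $\pi_e$ and to zero otherwise. Subadditivity of $t\mapsto t^\gamma$ gives
\begin{align}\label{eq:spike}
\E\big[(\nu(\bar\zeta^e_t+1))^\gamma\big]\le(B\pi_e)^{1-\gamma}\nu^\gamma .
\end{align}

In case (i), $\sum_tw_{k,t}=1$ and $b\ge2a$, so $v\le b\sum_tw_{k,t}(\bar\zeta^0_t+1)$. Also $\sum_tw_{k,t}^\gamma\le1+\theta^{\gamma-1}/\gamma\le3\theta^{\gamma-1}$ and $B\pi_0=\delta\theta$. Subadditivity and \eqref{eq:spike} give $\E v^\gamma\le3\delta^{1-\gamma}b^\gamma$.

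In case (ii), write $Z_{i,k}=-\beta+Y+Y'$, where
\begin{gather*}
\beta:=bw_{k,0}+\sum_{t=1}^kw_{k,t}A_{i,t},\qquad Y':=b\sum_{t=1}^kw_{k,t}\bar\zeta^0_t,\\
Y:=bw_{k,0}(\bar\zeta^0_0+1)+\sum_{t=1}^kw_{k,t}A_{i,t}(\bar\zeta^1_t+1)\ge0 .
\end{gather*}
Here we used $A_{i,0}=0$. We claim that $\beta\ge2a$. Since $\theta\le\frac12$, we have $(1-\theta)^{2R\tau}\ge\frac1{16}$. If $k<2R\tau$, then $\beta\ge b/16$. Otherwise $[k-2R\tau,k]$ contains a whole segment $\{l\tau,\dots,l\tau+\tau-1\}$ with $l\equiv i\pmod R$. The amplitudes on this segment sum to $bR\lfloor\tau^2/4\rfloor/\tau\ge bR\tau/5$, so $\beta\ge\theta bR\tau/80\ge b/160=2a$. Therefore $v\le Y+|Y'|$.

Among any $R\tau$ consecutive times, at most $\tau$ have $A_{i,t}\ne0$. Also $\theta A_{i,t}\le b/\tau$ and $(1-\theta)^{R\tau}\le e^{-1/2}$. Summing a geometric series gives
\begin{align}\label{eq:weights}
\sum_{t=1}^k(w_{k,t}A_{i,t})^r\le5b^r\tau^{1-r}\qquad\forall r\ge\tfrac12 .
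\end{align}
By \eqref{eq:spike} and \eqref{eq:weights} with $r=\gamma$, we get $\E Y^\gamma\le6\delta^{1-\gamma}b^\gamma$. Moreover, $\E[(Y')^2]\le b^2\theta/\delta\le b^2\delta$. Thus $\E v^\gamma\le(6\delta^{1-\gamma}+\delta^{\gamma/2})b^\gamma$. Taking $r=2$ in \eqref{eq:weights} also gives $\E Z_{i,k}^2\le6b^2/\delta$.

Since $\gamma<1$, we can fix $\delta$ so that $\E v^\gamma\le a^\gamma/12$ in both cases. Now $a+Z_{i,k}\le v-a$, and Markov's inequality gives the first assertion. The second follows from the monotonicity of $\psi$ and
\[
\psi(v-a)\le a^{q-1}\big(3(v/a)^\gamma-\tfrac12\big)\qquad\forall v\ge0 .
\]
To check this, note that for $v\le a/2$ the left side is at most $-a^{q-1}/2$. For $v>a/2$ it is at most $v^{q-1}\le2a^{q-1}(v/a)^\gamma$, and $(v/a)^\gamma\ge\frac12$.
\end{pro_placeholder>
```

The source above was cut off by a malformed line. The complete paper follows.

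```latex
\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Momentum versus batch size: sharp bounds for Schatten-family methods
under iterate-dependent noise covariance}
\author{}
\date{}

\begin{document}
\maketitle

\begin{abstract}
Momentum is often regarded as a substitute for large batches. For Schatten-$p$ steepest descent, which includes SGD ($p=2$) and Muon ($p=\infty$), Ma, Zhang and He support this view with a dimension-free $\mathcal O(\epsilon^{-4})$ sample complexity at batch size one. They assume that a single matrix dominates the noise covariance at all points. We determine what remains of their result when the covariance may vary with the iterate and only its size is bounded. For $2<p\le\infty$, every batch size, and optimally tuned constant step size and momentum, we bound from above and below the worst-case number of samples needed to make the average gradient norm at most $\epsilon$. The bounds agree up to constant factors in the sample count and in $\epsilon$, provided that $\epsilon$ is small and the batch variance is at most the smoothness constant times the initial gap. Large batches retain the rate $\epsilon^{-4}$. At batch size one, the dimension-free complexity becomes $\Theta(\epsilon^{-p-2})$ for finite $p$ and is infinite for Muon. On $m\times n$ matrices with $2\le m\le n$, small-batch Muon loses a factor $\Theta(m)$. If the stochastic gradients are mean-square Lipschitz, its dimension-free complexity is finite, but involves their Lipschitz constant in place of that of the true gradient.
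\end{abstract}

\section{Introduction}

Optimizers for neural networks suppress gradient noise in two ways: they average over a batch, and they average over time through momentum. The two are usually treated as interchangeable, so that batch size $B$ and momentum parameter $\theta$ act like one batch of size $N=B/\theta$. For normalized SGD, momentum provably removes the need for large batches \cite{cutkosky}. In the usual picture of the critical batch size \cite{mccandlish}, enlarging the batch can save iterations but not samples.

Ma, Zhang and He \cite{schattor} extend this picture to \emph{Schattor}, a family of momentum steepest descent methods in Schatten-$p$ norms that runs from SGD to Muon \cite{muon}. They consider the problem
\[
\min_{X\in\R^{m\times n}} f(X),
\]
where $\nabla f$ is $L$-Lipschitz from the $S_p$-norm to the dual $S_q$-norm and the initial gap is at most $\Delta_f$. They assume that the noise covariance satisfies $\Sigma(X)\preceq VV^\top$ for one matrix $V$ and all $X$. With $\sigma=\|V\|_{S_q}$, and apart from terms due to the initial momentum, their Theorems 1 and 2 give the dimension-free sample complexity
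\begin{align}\label{eq:source-rate}
\mathcal O\Big(\frac{L\Delta_f}{\epsilon^2}\max\Big\{B,\frac{\sigma^2}{\epsilon^2}\Big\}\Big).
\end{align}
The martingale inequality behind this bound needs the same $V$ along the trajectory. We ask how much of \eqref{eq:source-rate} can be kept without a common $V$. The answer involves three ingredients.

\begin{enumerate}[leftmargin=.8cm]
\item[(i)] \textbf{Pointwise covariance bound.} We assume only that $\|\Sigma(X)^{1/2}\|_{S_q}\le\sigma$ at each $X$, so the noisy directions may change during training. For $q=1$, this is the quantity behind the gradient noise scale of \cite{naganuma}. A batch is drawn at one point and is unaffected by the relaxation. Momentum mixes samples from many points.

\item[(ii)] \textbf{Two Lipschitz constants.} We let $\Lambda\in[L,\infty]$ be the mean-square Lipschitz constant of the stochastic gradient, and put $\lambda=\Lambda/L$. It limits how fast the noise can change. The case $\Lambda=\infty$ imposes no restriction, as in \cite{schattor}.

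\item[(iii)] \textbf{Effective batch size.} A momentum window containing $N=B/\theta$ samples turns out to be worth a batch of size
\begin{align}\label{eq:Phi}
\Phi(N):=N^{2/p}\,\min\Big\{N,\ \max\Big\{B,\ \frac{N^{1+1/p}}{\lambda}\Big\}\Big\}^{1-2/p}.
\end{align}
For $\Lambda=\infty$ this is $B\theta^{-2/p}$, which equals $B/\theta$ for SGD and only $B$ for Muon.
\end{enumerate}

The closest lower bounds do not show this effect. They either assume a fixed covariance bound \cite{tao1,tao2}, under which momentum does replace batching, or only a moment bound on the norm of the noise \cite{hubler,xie,zhanglin}, under which batching is not dimension-free either. Appendix \ref{apx:related} discusses these works and the origins of our techniques.

\medskip
\noindent\textbf{Contributions.} Let $s=\sigma/\epsilon$. The results below concern the two single-block methods of \cite{schattor}, with constant step size and momentum, and the expected gradient norm averaged over the iterates. In this summary we assume that $L\Delta_f/\epsilon^2$ exceeds a constant and that $\sigma^2/B\le L\Delta_f$. Constants may depend on $p$.
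\begin{itemize}[leftmargin=.6cm]
\item For $2<p<\infty$, the best dimension-free sample complexity of either method at batch size $B$ is
\begin{align}\label{eq:main}
\Theta\bigg(\frac{L\Delta_f}{\epsilon^2}\max\Big\{B,\ s^2,\ \min\Big\{\frac{s^p}{B^{p/2-1}},\ \big(s^2\lambda^{1-2/p}\big)^{\frac{p^2}{(p-1)(p+2)}}\Big\}\Big\}\bigg);
\end{align}
see Theorems \ref{thm:upper} and \ref{thm:lower}. Hence \eqref{eq:source-rate} survives exactly when $B\gtrsim s^2$ or $\lambda\lesssim s^{2/p}$. For $B=1$, $s\ge1$ and $\Lambda=\infty$, the complexity is $\Theta(L\Delta_f\sigma^p\epsilon^{-p-2})$.

\item For $p=\infty$, the same theorems give
\[
\Theta\big(\Lambda\Delta_f\sigma^2\epsilon^{-4}\big)\ \text{ if }B\le cs^2,
\qquad
\Theta\big(L\Delta_fB\epsilon^{-2}\big)\ \text{ if }B\ge Cs^2 .
\]
Thus, when $\Lambda/L$ is large, multiplying the batch size by a constant can divide the \emph{total} number of samples by order $\Lambda/L$. The small-batch lower bound also holds for the best iterate.

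\item For every $p>2$, we construct a convex objective with unbiased sample gradients on which, with probability at least $3/4$, the objective increases at every iteration of the run. The construction applies whenever the averaging is too short in the sense of Theorem \ref{thm:ascent}.

\item The effect is also present in fixed dimension. For $2\le m\le n$, $\Lambda=\infty$ and $B\le cs^2$, Muon has sample complexity $\Theta(mL\Delta_f\sigma^2\epsilon^{-4})$; see Theorem \ref{thm:dimension}. A batch of size $\lceil Cs^2\rceil$ removes the factor $m$.
\end{itemize}
The hard instances may depend on the parameters of the method. Some restriction on the method is unavoidable, because a method that may pause can imitate a large batch.

\medskip
\noindent\textbf{Organization.} Section \ref{sec:pre} fixes the setting and lists the known facts that we use. Section \ref{sec:upper} states the upper bounds, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:proofs} contains the proofs.

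\section{Notation and preliminaries}\label{sec:pre}

We write $\|\cdot\|_{S_r}$ for the Schatten-$r$ norm and $\|\cdot\|_r$ for the vector $\ell_r$-norm. The exponents $p\in[2,\infty]$ and $q\in[1,2]$ satisfy $1/p+1/q=1$, and $1/\infty:=0$. For a random matrix $Y$, let $\|Y\|_{L_2}:=(\E\|Y\|_{S_q}^2)^{1/2}$. The letters $c,C$ denote positive constants that depend at most on $p$ and may change between occurrences. Constants with subscripts stay fixed.

An \emph{instance} consists of a differentiable $f:\R^{m\times n}\to\R$, a starting point $X_0$, and a stochastic gradient $G(X;\xi)$ that satisfy the following assumption. We write $\cE(X;\xi):=G(X;\xi)-\nabla f(X)$ and $\Sigma(X):=\E[\cE(X;\xi)\cE(X;\xi)^\top]$.

\begin{assumption}\label{asp}
For all $X,Y\in\R^{m\times n}$:
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] $f(X_0)-f(X)\le\Delta_f$ and $\|\nabla f(X)-\nabla f(Y)\|_{S_q}\le L\|X-Y\|_{S_p}$;
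\item[(b)] $\E[\cE(X;\xi)]=0$ and $\|\Sigma(X)^{1/2}\|_{S_q}\le\sigma$;
\item[(c)] $\|G(X;\xi)-G(Y;\xi)\|_{L_2}\le\Lambda\|X-Y\|_{S_p}$, where $\Lambda\in[L,\infty]$. This condition is void if $\Lambda=\infty$.
\end{enumerate}
\end{assumption}

Given $\eta>0$, $\theta\in(0,1]$ and an integer $B\ge1$, Algorithms 1 and 2 of \cite{schattor} draw independent samples $\xi_{k,i}$, form $\bar G_k=\frac1B\sum_{i=1}^BG(X_k;\xi_{k,i})$, and set $M_0=\bar G_0$ and
\begin{align}\label{eq:method}
M_k=(1-\theta)M_{k-1}+\theta\bar G_k,\qquad
X_{k+1}=X_k-\rho\big(\|M_k\|_{S_q}\big)\frac{M_k(M_k^\top M_k)^{\frac{q-2}{2}}}{\|M_k\|_{S_q}^{q-1}} .
\end{align}
Negative powers use the pseudoinverse, and the step is zero if $M_k=0$. The step length is $\rho(r)=\eta$ for the \emph{ball oracle} and $\rho(r)=\eta r$ for the \emph{regularization oracle}. By Muon we mean the ball oracle with $p=\infty$. Unless stated otherwise, each result holds for both oracles. Note that
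\[
M_k=\sum_{t=0}^kw_{k,t}\bar G_t,\qquad w_{k,0}:=(1-\theta)^k,\qquad w_{k,t}:=\theta(1-\theta)^{k-t}\quad(1\le t\le k).
\]

The \emph{sample complexity} $\cC_B$ is the infimum of $KB$ over all $(\eta,\theta,K)$ such that
\begin{align}\label{eq:goal}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(X_k)\|_{S_q}\le\epsilon
\end{align}
on every instance of every size. We write $\cC_B^{m,n}$ when the size is fixed. We abbreviate
\[
s:=\frac\sigma\epsilon,\qquad \lambda:=\frac\Lambda L,\qquad T:=\frac{L\Delta_f}{\epsilon^2},\qquad N:=\frac B\theta,\qquad h:=\rho(\epsilon).
\]

We use four known facts.
\begin{enumerate}[leftmargin=1.1cm]
\item[(F1)] For a fixed $X$, independent samples $\xi_i$ and reals $a_i$, we have $\|\sum_ia_i\cE(X;\xi_i)\|_{L_2}^2\le\sigma^2\sum_ia_i^2$. This is \cite[Lemma 4]{schattor} with the weight matrix $(\Sigma(X)+\varepsilon I)^{1-q/2}$ and $\varepsilon\downarrow0$.

\item[(F2)] Matrix martingale differences $D_i$ satisfy $\|\sum_iD_i\|_{L_2}\le2(\sum_i\|D_i\|_{L_2}^q)^{1/q}$. This expresses the martingale type $q$ of $S_q$; see \cite{pisier}. Indeed, let $\E_i$ denote the conditional expectations. The map $(Y_i)\mapsto\sum_i(\E_i-\E_{i-1})Y_i$ from $\ell_q(L_2(S_q))$ to $L_2(S_q)$ has norm at most $2$ for $q=1$ and at most $1$ for $q=2$, and complex interpolation gives the other cases.

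\item[(F3)] Let $\Delta M_k:=M_k-\nabla f(X_k)$. Lemmas 5 and 8 of \cite{schattor} use only the smoothness of $f$. For the ball oracle, and for the regularization oracle with $\eta\le1/(2L)$, they give respectively
\begin{align*}
f(X_{k+1})&\le f(X_k)-\eta\|\nabla f(X_k)\|_{S_q}+2\eta\|\Delta M_k\|_{S_q}+\tfrac12L\eta^2,\\
f(X_{k+1})&\le f(X_k)-\tfrac1{8\eta}\|X_{k+1}-X_k\|_{S_p}^2-\tfrac\eta{16}\|\nabla f(X_k)\|_{S_q}^2+\eta\|\Delta M_k\|_{S_q}^2 .
\end{align*}

\item[(F4)] Suppose that finitely many triples $(x_k,g_k,f_k)\in\R^d\times\R^d\times\R$ satisfy
\[
f_k-f_l-\langle g_l,x_k-x_l\rangle\ge\tfrac1{2\ell}\|g_k-g_l\|_2^2-\tfrac\ell4\big\|x_k-x_l-\tfrac1\ell(g_k-g_l)\big\|_2^2\qquad\forall k,l.
\]
Then some $f$ whose gradient is $\ell$-Lipschitz in the Euclidean norm has $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $\inf f\ge\min_k\{f_k-\|g_k\|_2^2/(2\ell)\}$ \cite{drori,taylor}. The hypothesis holds with $\ell=8\Gamma$ if, for all $k,l$,
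\begin{align}\label{eq:whitney}
\|g_k-g_l\|_2\le\Gamma\|x_k-x_l\|_2,\qquad |f_k-f_l-\langle g_l,x_k-x_l\rangle|\le\Gamma\|x_k-x_l\|_2^2 .
\end{align}
\end{enumerate}

\section{Upper bounds via the effective batch size}\label{sec:upper}

In this section, we extend the guarantees of \cite{schattor} to Assumption \ref{asp}.

\subsection{Moment inequality for the momentum error}

The first lemma is the counterpart of \cite[Lemma 10]{schattor}, with $\Phi(N)$ from \eqref{eq:Phi} in place of $N$. Its proof is given in Section \ref{sec:pf-upper}.

\begin{lemma}\label{lem:moment}
Under Assumption \ref{asp}, with $Q:=\sum_{k=1}^{K-1}\E\|X_k-X_{k-1}\|_{S_p}^2$, we have
\[
\sum_{k=0}^{K-1}\E\|\Delta M_k\|_{S_q}^2\le C\Big(\frac{\sigma^2}{B\theta}+\frac{K\sigma^2}{\Phi(N)}+\frac{L^2Q}{\theta^2}\Big).
\]
\end{lemma}

\subsection{Stationarity guarantee}

The function $\Phi$ is continuous and nondecreasing on $[B,\infty)$, and $\Phi(B)=B$. Define
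\[
N_\star(s):=\inf\{N'\ge B:\ \Phi(N')\ge s^2\}\in[B,\infty].
\]
For $p<\infty$, solving this inequality shows that $N_\star(s)$ is the maximum in \eqref{eq:main}. For $p=\infty$, it equals $B$ if $B\ge s^2$ and $\lambda s^2$ otherwise. The next theorem is also proved in Section \ref{sec:pf-upper}.

\begin{theorem}\label{thm:upper}
Let $p\in[2,\infty]$ and $T\ge1$. Then, for every $B\ge1$,
\[
\cC_B\le C\,\frac{L\Delta_f+\sigma^2/B}{\epsilon^2}\,N_\star(Cs).
\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}

In this section, we prove lower bounds that hold for every choice of $\eta$ and $\theta$. A large momentum error is not enough for this, since a noisy direction can still descend on average. We therefore construct noise that reverses the descent when the averaging is short, and then show that long averaging is slow.

\subsection{Noise that makes the method ascend}

The example spreads a constant gradient over many groups of coordinates. Strong noise is placed on one group, and the noisy group changes cyclically as the iterate moves. Each group is visited about once per momentum window, so its momentum contains few of these noisy samples. The noise is skewed, and on most coordinates these few samples reverse the sign of the momentum. The proof is given in Section \ref{sec:pf-ascent}.

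\begin{theorem}\label{thm:ascent}
Let $p\in(2,\infty]$ and $T\ge4$. There are $c_1\in(0,\frac12]$ and $C_1\ge1$, depending only on $p$, with the following property. Suppose that either
\begin{enumerate}[leftmargin=.9cm]
\item[(i)] $N\le c_1s^2$, or
\item[(ii)] $\theta\le c_1$ and some integer $\tau$ satisfies
\[
\max\Big\{2,\frac{C_1\epsilon N^{1/p}}{\Lambda h}\Big\}\le\tau\le\frac1\theta,\qquad N^{2/p}(B\tau)^{1-2/p}\le c_1s^2 .
\]
\end{enumerate}
Then for every $K$ there is an instance, in which $f$ is convex and each $G(\cdot;\xi)$ is the gradient of a sample loss, such that with probability at least $3/4$,
\[
f(X_0)<f(X_1)<\dots<f(X_K)\qquad\text{and}\qquad\|\nabla f(X_k)\|_{S_q}=2\epsilon\quad\forall k\le K .
\]
\end{theorem}

\subsection{The cost of long averaging}

To escape Theorem \ref{thm:ascent} at a given batch size, the method must take short steps or use a long momentum window. The next lemma shows that both are costly, even without noise. Part (b) holds for every step size. The proof is given in Section \ref{sec:pf-slow}.

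\begin{lemma}\label{lem:slow}
Let $p\in(2,\infty]$ and $T\ge C$.
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] If $K\le\Delta_f/(8\epsilon h)$, there is a noise-free $1\times1$ instance on which $\|\nabla f(X_k)\|_{S_q}=2\epsilon$ for all $k<K$.
\item[(b)] If $K\le cT/\theta$, there is a noise-free $2\times2$ instance on which \eqref{eq:goal} fails.
\end{enumerate}
\end{lemma}

\subsection{Matching lower bounds}

The two remaining theorems are proved in Section \ref{sec:pf-lower}.

\begin{theorem}\label{thm:lower}
Let $p\in(2,\infty]$ and $T\ge C$. Then, for every $B\ge1$ and $\Lambda\in[L,\infty]$,
\[
\cC_B\ge c\,\frac{L\Delta_f}{\epsilon^2}\,N_\star(cs).
\]
If $p=\infty$ and $B\le cs^2$, then $KB\ge c\Lambda\Delta_f\sigma^2/\epsilon^4$ is necessary even to guarantee $\E\min_{k<K}\|\nabla f(X_k)\|_{S_1}\le\epsilon$ on all instances.
\end{theorem}

For finite $p$, the quantities $N_\star(cs)$ and $N_\star(Cs)$ have the same order. Theorems \ref{thm:upper} and \ref{thm:lower} therefore yield \eqref{eq:main} when $\sigma^2/B\le L\Delta_f$.

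The dimension in Theorem \ref{thm:ascent} is large and depends on all parameters. For Muon we can also determine the loss in each fixed dimension.

\begin{theorem}\label{thm:dimension}
Consider the ball oracle with $p=\infty$ and $\Lambda=\infty$. Let $2\le m\le n$, $T\ge C$ and $B\le cs^2$. Then
\[
c\,m\,\frac{L\Delta_f\sigma^2}{\epsilon^4}\le\cC_B^{m,n}\le C\,m\,\frac{(L\Delta_f+\sigma^2/B)\sigma^2}{\epsilon^4}.
\]
\end{theorem}

\begin{remark}
All our instances are diagonal. The lower bounds thus also apply to $\ell_p$ steepest descent on vectors, including signSGD with momentum \cite{bernstein}. If each coordinate is treated as a block of weight $L$, they apply to the multi-block methods of \cite[Section 5]{schattor}, with the coupling exponent in the role of $p$.
\end{remark}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of the main results in Section \ref{sec:upper}}\label{sec:pf-upper}

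\begin{proof}[\textbf{Proof of Lemma \ref{lem:moment}}]
By (F1), smoothness and induction on $k$, all second moments below are finite. Let $W_k:=\sum_{t=1}^k\sum_{i=1}^B\frac{w_{k,t}}B\cE(X_t;\xi_{t,i})$. Unrolling the momentum gives
\[
\Delta M_k=(1-\theta)^k\Delta M_0+W_k-\sum_{t=1}^k(1-\theta)^{k-t+1}\big(\nabla f(X_t)-\nabla f(X_{t-1})\big).
\]
Consider the squared $L_2$-norms of the three terms, summed over $k<K$. The first sum is at most $\sigma^2/(B\theta)$ by (F1). The third is at most $L^2Q/\theta^2$ by Young's convolution inequality. It remains to bound $W_k$.

Let $P:=\min\{N,\max\{B,N^{1+1/p}/\lambda\}\}$ and $\tau:=\lfloor P/B\rfloor$. Then $1\le\tau\le1/\theta$ and $B\tau\ge P/2$. Split the positive integers into consecutive segments of length $\tau$, and let $t'$ be the first index of the segment containing $t$. Write $W_k=W_k'+W_k''$, where $W_k'$ is defined like $W_k$ with $X_{t'}$ in place of $X_t$.

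The contributions of the segments to $W_k'$ are martingale differences. Number the segments that meet $[1,k]$ backwards by $l=0,1,\dots$. Applying (F1) conditionally on the samples drawn before segment $l$, we bound the $L_2$-norm of its contribution by $\sigma\theta\sqrt{\tau/B}\,e^{-\theta\tau(l-1)_+}$. Since $\sum_{l\ge0}e^{-q\theta\tau(l-1)_+}\le3/(\theta\tau)$, (F2) yields
\[
\|W_k'\|_{L_2}\le6\sigma\theta\sqrt{\tau/B}\,(\theta\tau)^{-1/q}=\frac{6\sigma}{N^{1/p}(B\tau)^{1/2-1/p}}\le\frac{C\sigma}{\sqrt{\Phi(N)}} .
\]

If $\tau=1$, then $W_k''=0$. Otherwise $B\tau\le N^{1+1/p}/\lambda$, which means $\Lambda\tau N^{-1/p}\le L/\theta$. Put $r_t^2:=\E\|X_t-X_{t'}\|_{S_p}^2$. The individual terms of $W_k''$ are martingale differences of $L_2$-norm at most $2\Lambda w_{k,t}r_t/B$. We have $w_{k,t}\le\theta$ for $t\ge1$ and $\sum_tw_{k,t}\le1$, so (F2) and Jensen's inequality give
\[
\|W_k''\|_{L_2}\le4\Lambda B^{-1/p}\Big(\sum_{t=1}^kw_{k,t}^qr_t^q\Big)^{1/q}\le4\Lambda N^{-1/p}\Big(\sum_{t=1}^kw_{k,t}r_t^2\Big)^{1/2}.
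\]
Finally, $\sum_{k\ge t}w_{k,t}\le1$ for $t\ge1$, and $\sum_{t=1}^{K-1}r_t^2\le\tau^2Q$. Hence $\sum_{k<K}\|W_k''\|_{L_2}^2\le16L^2Q/\theta^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
For the ball oracle we have $Q\le K\eta^2$. Summing (F3) and using Lemma \ref{lem:moment} gives
\[
\frac1K\sum_{k<K}\E\|\nabla f(X_k)\|_{S_q}\le\frac{\Delta_f}{\eta K}+C\Big(\frac{L\eta}\theta+\frac\sigma{\sqrt{B\theta K}}+\frac\sigma{\sqrt{\Phi(N)}}\Big),
\]
and we take $\eta=c\theta\epsilon/L$ with $c$ small. For the regularization oracle we take $\eta=c\theta/L$ with $c$ small. The term $-Q/(8\eta)$ from (F3) then absorbs $C\eta L^2Q/\theta^2$, so
\[
\frac1K\sum_{k<K}\E\|\nabla f(X_k)\|_{S_q}^2\le C\Big(\frac{L\Delta_f+\sigma^2/B}{\theta K}+\frac{\sigma^2}{\Phi(N)}\Big).
\]
Let $C'$ be a large constant. We may assume that $N_\star(C's)$ is finite. In both cases \eqref{eq:goal} holds with $\theta=B/N_\star(C's)$ and $K=\lceil C'(L\Delta_f+\sigma^2/B)/(\theta\epsilon^2)\rceil$.
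\end{proof}

\subsection{Proof of the main results in Section \ref{sec:lower}}

From now on $p>2$, so $q<2$. Our instances start at $X_0=0$, depend only on the diagonal $x$ of $X$, and have diagonal stochastic gradients. Since $\|x\|_p\le\|X\|_{S_p}$, it suffices to verify the Lipschitz conditions from $\ell_p$ to $\ell_q$. The matrix $\Sigma(X)$ is diagonal, and $\|\Sigma(X)^{1/2}\|_{S_q}$ is the $\ell_q$-norm of the vector of coordinate standard deviations. Identifying diagonal matrices with vectors, \eqref{eq:method} becomes
\begin{align}\label{eq:diag}
x_{k+1}=x_k-\rho(\|M_k\|_q)\,\psi\big(M_k/\|M_k\|_q\big),\qquad\psi(t):=\sign(t)|t|^{q-1},
\end{align}
where $\psi$ acts on each coordinate and $\psi(0)=0$.

Let $a:=2\epsilon$, and let $\varphi$ be a primitive of
\[
\varphi'(u)=\min\{a,\max\{0,a+Lu/2\}\}.
\]
Then $\varphi$ is convex, $\varphi'$ is $(L/2)$-Lipschitz and equals $a$ on $[0,\infty)$, and $\varphi(0)-\inf\varphi=4\epsilon^2/L$.

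\subsubsection{Proof of Theorem \ref{thm:ascent}}\label{sec:pf-ascent}

We first prescribe the noise as a function of time, and afterwards realize it as a function of the iterate. Let $b:=320a$ and $\gamma:=q/2$, so that $\max\{\frac12,q-1\}\le\gamma<1$. The constant $\delta\in(0,\frac12]$ is fixed in Lemma \ref{lem:skew}. We define a number of groups $R$, amplitudes $A_{i,t}$ for $0\le i<R$ and $t\ge0$, and two probabilities $\pi_0,\pi_1$.
\begin{itemize}[leftmargin=.6cm]
\item In case (i), let $R:=1$, $A_{0,t}:=0$ and $\pi_0=\pi_1:=\delta/N$.
\item In case (ii), let $R:=\lfloor1/(\theta\tau)\rfloor$, so that $\frac12\le\theta R\tau\le1$. Let $\pi_0:=\delta/B$ and $\pi_1:=\delta/(B\tau)$. For $t=l\tau+r$ with $0\le r<\tau$, let
\[
A_{i,t}:=\frac{bR}\tau\min\{r,\tau-r\}\ \text{ if }i\equiv l\pmod R,\qquad A_{i,t}:=0\ \text{ otherwise}.
\]
\end{itemize}
For $\iota\in\{0,1\}$, let $\zeta^\iota:=I^\iota/\pi_\iota-1$, where $I^\iota$ is Bernoulli with mean $\pi_\iota$. Then $\zeta^\iota$ has mean zero and variance at most $1/\pi_\iota$. Let $\bar\zeta^\iota_t$ be an average of $B$ copies of $\zeta^\iota$, where all copies are independent. The noise in the momentum of a coordinate in group $i$ will have the law of
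\[
Z_{i,k}:=\sum_{t=0}^kw_{k,t}\big(b\bar\zeta^0_t+A_{i,t}\bar\zeta^1_t\big).
\]

\begin{lemma}\label{lem:skew}
There is a $\delta$, depending only on $p$, such that the following holds in case (i), and in case (ii) if $\theta\le\delta^2$. For all $i$ and $k$,
\[
\mathbb P(a+Z_{i,k}\ge0)\le\tfrac1{12},\qquad\E\,\psi(a+Z_{i,k})\le-\tfrac14a^{q-1}.
\]
In case (ii), moreover, $\E Z_{i,k}^2\le Ca^2$.
\end{lemma}

\begin{proof}
Let $v:=(Z_{i,k}+2a)_+$. We first show that $\E v^\gamma\le a^\gamma/12$. For $\nu\ge0$, the variable $\nu(\bar\zeta^\iota_t+1)$ is a sum of $B$ terms, each equal to $\nu/(B\pi_\iota)$ with probability $\pi_\iota$ and to zero otherwise. Subadditivity of $t\mapsto t^\gamma$ gives
\begin{align}\label{eq:spike}
\E\big[(\nu(\bar\zeta^\iota_t+1))^\gamma\big]\le(B\pi_\iota)^{1-\gamma}\nu^\gamma .
\end{align}

In case (i), $\sum_tw_{k,t}=1$ and $b\ge2a$, so $v\le b\sum_tw_{k,t}(\bar\zeta^0_t+1)$. Also $\sum_tw_{k,t}^\gamma\le1+\theta^{\gamma-1}/\gamma\le3\theta^{\gamma-1}$ and $B\pi_0=\delta\theta$. Subadditivity and \eqref{eq:spike} give $\E v^\gamma\le3\delta^{1-\gamma}b^\gamma$.

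In case (ii), write $Z_{i,k}=-\beta+Y+Y'$, where
\begin{gather*}
\beta:=bw_{k,0}+\sum_{t=1}^kw_{k,t}A_{i,t},\qquad Y':=b\sum_{t=1}^kw_{k,t}\bar\zeta^0_t,\\
Y:=bw_{k,0}(\bar\zeta^0_0+1)+\sum_{t=1}^kw_{k,t}A_{i,t}(\bar\zeta^1_t+1)\ge0 .
\end{gather*}
Here we used $A_{i,0}=0$. We claim that $\beta\ge2a$. Since $\theta\le\frac12$, we have $(1-\theta)^{2R\tau}\ge\frac1{16}$. If $k<2R\tau$, then $\beta\ge b/16$. Otherwise $[k-2R\tau,k]$ contains a whole segment $\{l\tau,\dots,l\tau+\tau-1\}$ with $l\equiv i\pmod R$. The amplitudes on this segment sum to $bR\lfloor\tau^2/4\rfloor/\tau\ge bR\tau/5$, so $\beta\ge\theta bR\tau/80\ge b/160=2a$. Therefore $v\le Y+|Y'|$.

Among any $R\tau$ consecutive times, at most $\tau$ have $A_{i,t}\ne0$. Also $\theta A_{i,t}\le b/\tau$ and $(1-\theta)^{R\tau}\le e^{-1/2}$. Summing a geometric series gives
\begin{align}\label{eq:weights}
\sum_{t=1}^k(w_{k,t}A_{i,t})^r\le5b^r\tau^{1-r}\qquad\forall r\ge\tfrac12 .
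\end{align}
By \eqref{eq:spike} and \eqref{eq:weights} with $r=\gamma$, we get $\E Y^\gamma\le6\delta^{1-\gamma}b^\gamma$. Moreover, $\E[(Y')^2]\le b^2\theta/\delta\le b^2\delta$. Thus $\E v^\gamma\le(6\delta^{1-\gamma}+\delta^{\gamma/2})b^\gamma$. Taking $r=2$ in \eqref{eq:weights} also gives $\E Z_{i,k}^2\le6b^2/\delta$.

Since $\gamma<1$, we can fix $\delta$ so that $\E v^\gamma\le a^\gamma/12$ in both cases. Now $a+Z_{i,k}\le v-a$, and Markov's inequality gives the first assertion. The second follows from the monotonicity of $\psi$ and
\[
\psi(v-a)\le a^{q-1}\big(3(v/a)^\gamma-\tfrac12\big)\qquad\forall v\ge0 .
\]
To check this, note that for $v\le a/2$ the left side is at most $-a^{q-1}/2$. For $v>a/2$ it is at most $v^{q-1}\le2a^{q-1}(v/a)^\gamma$, and $(v/a)^\gamma\ge\frac12$.
\end{proof}

In case (ii), $R\le N/(B\tau)$ gives $R^{2/p}/\pi_1\le N^{2/p}(B\tau)^{1-2/p}/\delta$. Hence in both cases $1/\pi_0\le R^{2/p}/\pi_1\le c_1s^2/\delta$. We fix $c_1\le\delta^2$ so small that this implies
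\begin{align}\label{eq:budget}
b\pi_0^{-1/2}+bR^{1/p}\pi_1^{-1/2}\le\sigma/2 .
\end{align}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ascent}}]
Let $d$ be a multiple of $R$. Split $d$ coordinates into $R$ equal groups, and let $i(j)$ be the group of coordinate $j$. We use the variables $y=d^{1/p}x$, multiply gradients and momenta by $d^{1/q}$, and write $\|y\|_{(r)}:=d^{-1/r}\|y\|_r$. The $\ell_p$- and $\ell_q$-norms then become $\|\cdot\|_{(p)}$ and $\|\cdot\|_{(q)}$, and the scaled gradient of a function $F$ is $d\,\nabla_yF$. If $\mu_k$ is the scaled momentum, \eqref{eq:diag} reads
\begin{align}\label{eq:scaled}
y_{k+1}=y_k-\rho(\|\mu_k\|_{(q)})\,\psi\big(\mu_k/\|\mu_k\|_{(q)}\big).
\end{align}
Let $u(y):=\frac1d\sum_jy_j$ and $f:=\varphi(u)$. This function is convex, satisfies Assumption \ref{asp}(a) with Lipschitz constant $L/2$, and has $\|\nabla f\|_{S_q}=\varphi'(u)$.

\emph{Step 1: an ideal run.} Let coordinate $j$ of $(\mu_k)_{k\le K}$ be an independent copy of $(a+Z_{i(j),k})_{k\le K}$, and define $y_k$ by \eqref{eq:scaled}. By the law of large numbers, as $d\to\infty$, we have $\|\mu_k\|_{(q)}\to r_k$ and $u(y_k)\to u_k$ in probability, where $u_0=0$ and
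\[
r_k:=\Big(\frac1R\sum_i\E|a+Z_{i,k}|^q\Big)^{1/q},\qquad
u_{k+1}-u_k:=-\frac{\rho(r_k)}{r_k^{q-1}}\cdot\frac1R\sum_i\E\,\psi(a+Z_{i,k}).
\]
Jensen's inequality gives $r_k\ge a$, and Lemma \ref{lem:skew} gives $u_{k+1}-u_k\ge\frac14\rho(r_k)(a/r_k)^{q-1}>0$. In case (ii) we also have $r_k\le Ca$, so
\begin{align}\label{eq:speed}
u_{k+1}-u_k\ge ch .
\end{align}
Let $\Omega$ be the event that $\|\mu_k\|_{(q)}\ge a/2$ and $|u(y_k)-u_k|<\frac13\min_{l<K}(u_{l+1}-u_l)$ for all $k\le K$. Then $\mathbb P(\Omega)\to1$. The variables $Z_{i,k}$ are bounded. Hence on $\Omega$ the entries of $y_0,\dots,y_K$ are bounded by a number $D_0$ that does not depend on $d$.

\emph{Step 2: the sample loss.} Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Define
\[
\alpha_i(u):=\sum_{k=0}^{K-1}(A_{i,k+1}-A_{i,k})\,\chi\Big(\frac{u-u_k}{u_{k+1}-u_k}\Big).
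\]
These functions are smooth, do not depend on $d$, and take values in $[0,bR]$. At each $u$, at most one group has $\alpha_i(u)\ne0$ or $\alpha_i'(u)\ne0$. In case (i) they vanish. In case (ii), \eqref{eq:speed} gives $|\alpha_i'|\le CbR/(\tau h)$.

For $D\ge D_0$, take a smooth $\omega$ with $\omega(t)=t$ on $[-D,D]$, $|\omega|\le2D$, $|\omega'|\le1$ and $|\omega''|\le C/D$. A sample $\xi$ consists of independent copies $\zeta^0_j,\zeta^1_j$ of $\zeta^0,\zeta^1$. Set
\[
F(y;\xi):=\varphi(u)+\frac1d\sum_{j=1}^d\Big(b\zeta^0_jy_j+\alpha_{i(j)}(u)\,\zeta^1_j\,\omega(y_j)\Big),\qquad u=u(y).
\]
Its scaled gradient is unbiased and has the entries
\begin{align}\label{eq:oracle}
\varphi'(u)+b\zeta^0_j+\alpha_{i(j)}(u)\zeta^1_j\omega'(y_j)+J(y),\qquad J(y):=\frac1d\sum_{l=1}^d\alpha'_{i(l)}(u)\zeta^1_l\omega(y_l).
\end{align}
Build the ideal run from the same samples as the actual run. On $\Omega$, at each ideal iterate $y_k$ we have $u\ge0$, $\alpha_i(u)=A_{i,k}$, $\alpha_i'(u)=0$ and $\omega'=1$. So \eqref{eq:oracle} reduces to $a+b\zeta^0_j+A_{i(j),k}\zeta^1_j$, and by induction the two runs coincide on $\Omega$. On this event $u(y_k)$ increases strictly from $0$, which gives both conclusions of the theorem.

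\emph{Step 3: Assumption \ref{asp}(b) and (c).} We choose $D$ first and then let $d\to\infty$. Each $o(1)$ term below is uniform in the point and in the direction.

By independence, $\E J(y)^2=o(1)$. Only one group has nonzero amplitude. Hence the standard deviations in \eqref{eq:oracle} have $\|\cdot\|_{(q)}$-norm at most
\[
b\pi_0^{-1/2}+bR\cdot R^{-1/q}\pi_1^{-1/2}+o(1).
\]
By \eqref{eq:budget}, this is at most $\sigma$ for large $d$, which proves (b).

For (c), only case (ii) with $\Lambda<\infty$ needs an argument. Differentiate the noise in \eqref{eq:oracle} along a fixed direction $\dot y$ with $\|\dot y\|_{(p)}\le1$, so that $|\dot u|\le1$. The derivative has the entries
\[
\alpha'_{i(j)}(u)\,\dot u\,\zeta^1_j\omega'(y_j)+\alpha_{i(j)}(u)\zeta^1_j\omega''(y_j)\dot y_j+\dot J .
\]
We bound the root mean square of the $\|\cdot\|_{(q)}$-norm of each term. The first is supported on one group, and $(\E|\zeta^1|^q)^{1/q}\le2\pi_1^{-1/p}$. By the law of large numbers and bounded convergence, it contributes at most
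\[
\frac{CbR}{\tau h}R^{-1/q}\big(2\pi_1^{-1/p}+o(1)\big)\le\frac{C\epsilon N^{1/p}}{\tau h}\le\frac\Lambda4 .
\]
Here we used $R/\pi_1\le N/\delta$ and chose $C_1$ large. The second term contributes at most $CbR/(\pi_1D)$, which is at most $\Lambda/8$ for large $D$. The third is
\[
\dot J=\frac1d\sum_l\zeta^1_l\big(\alpha''_{i(l)}(u)\,\dot u\,\omega(y_l)+\alpha'_{i(l)}(u)\omega'(y_l)\dot y_l\big).
\]
Independence and $\|\dot y\|_{(2)}\le1$ give $\E\dot J^2=o(1)$. Integrating along segments and using Minkowski's inequality, the noise is mean-square $(\Lambda/2)$-Lipschitz for large $d$. The true gradient adds at most $L/2\le\Lambda/2$, which proves (c). Finally, take $d$ large enough that also $\mathbb P(\Omega)\ge3/4$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:slow}}\label{sec:pf-slow}

\begin{proof}[\textbf{Proof of part (a)}]
Take $f(x)=\varphi(x+\Delta_f/(4\epsilon))$. Its gap is $\Delta_f/2+4\epsilon^2/L\le\Delta_f$. While $x\ge-\Delta_f/(4\epsilon)$, the gradient is $2\epsilon$ and each step has length $\rho(2\epsilon)\le2h$. The first $K$ iterates therefore stay in this region.
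\end{proof}

\begin{proof}[\textbf{Proof of part (b)}]
If $h<\theta\epsilon/L$, then $\Delta_f/(8\epsilon h)>T/(8\theta)$ and part (a) applies. So assume $h\ge\theta\epsilon/L$. We construct a gradient that oscillates with period $H$, so that the momentum can remain small while the gradient is large.

Let $a_1:=8\epsilon$ and $L':=c_0L$, where the absolute constant $c_0\le1$ is fixed below. For each $H$, put
\[
g(H):=\frac{a_1\theta H}{1+\theta H},\qquad\hat h(H):=\rho(g(H)).
\]
Choose the smallest $H\in\{2,4,8,\dots\}$ with $H\hat h(H)\ge a_1/L'$, and write $g,\hat h$ for the corresponding values. Every $H\ge8/(c_0\theta)$ has $g(H)\ge\epsilon$ and so satisfies this inequality. Hence $H\le C_2/\theta$ with $C_2:=16/c_0$. Since $\hat h(H)\le2\hat h(H/2)$, we have
\begin{align}\label{eq:H}
a_1\le L'H\hat h,\qquad\text{and}\qquad H\hat h\le4a_1/L'\ \text{ if }H>2 .
\end{align}

\emph{Case 1: $K\ge H$.} Let $\nu_k:=g\sin^2(\pi k/H)$ for $k\ge0$, and $\nu_{-1}:=0$. Prescribe the gradients
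\[
g_k:=(v_k,-g),\qquad v_k:=\nu_k+\tfrac{1-\theta}\theta(\nu_k-\nu_{k-1}).
\]
They produce the momenta $M_k=(\nu_k,-g)$. Let $x_k\in\R^2$ be the resulting iterates \eqref{eq:diag}. Since $g\le\|M_k\|_q\le2g$,
\[
x_{k+1}-x_k=(-\vartheta(\nu_k),z_k)\qquad\text{with }z_k\in[\hat h/2,2\hat h],
\]
where $\vartheta(\nu):=\rho(\|(\nu,g)\|_q)\,\psi(\nu/\|(\nu,g)\|_q)$ is nondecreasing from $[0,g]$ to $[0,2\hat h]$.

In each period the first entry of the momentum rises from $0$ to $g$, so the $|v_k|$ in that period sum to at least $g/\theta$. The average of $\|g_k\|_q$ over a period is thus at least $\max\{g,g/(\theta H)\}\ge a_1/2$. As $K\ge H$, its average over $k<K$ is at least $a_1/4=2\epsilon$. It remains to realize these gradients by an instance.

Until $c_0$ is fixed, the constants $C$ do not depend on it. The first and second differences of $\nu_k$ are at most $\pi g/H$ and $2\pi^2g/H^2$ in absolute value. With \eqref{eq:H}, this gives
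\begin{align}\label{eq:gk}
\|g_k\|_2\le Ca_1,\qquad\|g_{k+1}-g_k\|_2\le Ca_1/H\le CL'\hat h .
\end{align}
Define $f_0:=0$ and $f_{k+1}:=f_k+\langle g_k,x_{k+1}-x_k\rangle+C_3L'\hat h^2$. We claim that, for a large absolute constant $C_3$,
\begin{align}\label{eq:values}
f_l\ge-C(1+\theta l)\,a_1^2/L'\qquad\forall l\ge0 .
\end{align}
If $H=2$, then \eqref{eq:H} and \eqref{eq:gk} give $|\langle g_k,x_{k+1}-x_k\rangle|\le CL'\hat h^2$, so $f_l\ge0$.

Let $H>2$. Since $\vartheta$ is nondecreasing,
\[
(\nu_k-\nu_{k-1})\vartheta(\nu_k)\le\int_{\nu_{k-1}}^{\nu_k}\vartheta+|\nu_k-\nu_{k-1}|\,|\vartheta(\nu_k)-\vartheta(\nu_{k-1})| .
\]
The integrals telescope to at most $2g\hat h$, and the variation of $\vartheta(\nu_k)$ over one period is at most $4\hat h$. Hence $\sum_{k<l}(\nu_k-\nu_{k-1})\vartheta(\nu_k)\le Cg\hat h(1+l/H^2)$. Using $g\le a_1\theta H$ and then \eqref{eq:H}, we obtain
\begin{align*}
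-\sum_{k<l}\langle g_k,x_{k+1}-x_k\rangle
&\le4g\hat hl+\frac{Cg\hat h}\theta\Big(1+\frac l{H^2}\Big)\\
&\le Ca_1H\hat h(1+\theta l)+\frac{Ca_1\hat h}H\,l
\le\frac{Ca_1^2}{L'}(1+\theta l)+CL'\hat h^2l .
\end{align*}
This proves \eqref{eq:values}.

Each step has Euclidean length at most $4\hat h$. Summing \eqref{eq:gk} between the indices $k$ and $l$ gives
\[
\|g_k-g_l\|_2\le CL'\hat h|k-l|,\qquad|f_k-f_l-\langle g_l,x_k-x_l\rangle|\le CL'\hat h^2(k-l)^2 .
\]
The second coordinate shows that $\|x_k-x_l\|_2\ge\hat h|k-l|/2$. Thus \eqref{eq:whitney} holds with $\Gamma=C_4L'$ for an absolute $C_4\ge1$. Fix $c_0:=1/(16C_4)$, and apply (F4) to the indices $k<K$. The resulting $f$ has an $(L/2)$-Lipschitz gradient in the Euclidean norm of $\R^2$, and hence an $L$-Lipschitz gradient from $\ell_p$ to $\ell_q$. By \eqref{eq:gk} and \eqref{eq:values}, its gap is at most $C(1+\theta K)\epsilon^2/L$. This is at most $\Delta_f$ when $T\ge C$ and $K\le cT/\theta$.

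\emph{Case 2: $K<H$.} Let $a_2:=48C_2\epsilon$, and take the function of one variable with
\[
f'(x)=\max\{-a_2,\min\{a_2,2a_2+Lx\}\}.
\]
Its gap is $3a_2^2/(2L)$, which is at most $\Delta_f$ for $T\ge C$. Let $K':=\min\{K,\lceil1/(4\theta)\rceil\}$, so that $K'\ge K/(4C_2)$. For $k<K'$ we have $a_2\ge M_k\ge a_2(2(1-\theta)^k-1)\ge a_2/2$. These steps therefore move to the left by between $r/2$ and $r$, where $r:=\rho(a_2)$.

Put $n_1:=\max\{1,a_2/(Lr)\}$. At least $\min\{K',n_1\}$ of the first $K'$ iterates lie in $[-a_2/L,0]$. At most $5n_1$ lie in $(-3a_2/L,-a_2/L)$, the only region where $|f'|<a_2$. So at least $K'/6$ of them have $|f'|=a_2$, and the average gradient norm is at least $a_2/(24C_2)=2\epsilon$.
\end{proof}

\subsubsection{Proof of Theorems \ref{thm:lower} and \ref{thm:dimension}}\label{sec:pf-lower}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Suppose that $(\eta,\theta,K)$ achieves \eqref{eq:goal} on all instances. Let $\bar N:=B\max\{1/\theta,\epsilon/(Lh)\}\ge N$. Lemma \ref{lem:slow} gives $KB\ge cT\bar N$, so it suffices to show that $\Phi(\bar N)\ge cs^2$.

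On the instance of Theorem \ref{thm:ascent}, the smallest gradient norm has expectation at least $3\epsilon/2$. Hence both conditions (i) and (ii) fail, and in particular $N>c_1s^2$. If $\theta>c_1$, then $\Phi(\bar N)\ge B=\theta N>c_1^2s^2$.

If $\theta\le c_1$, let $\tau:=\lceil\max\{2,C_1\epsilon N^{1/p}/(\Lambda h)\}\rceil$. Then
\begin{align}\label{eq:necessary}
N^{2/p}\min\{N,B\tau\}^{1-2/p}>c_1s^2 .
\end{align}
For $\tau>1/\theta$ this is the failure of (i), and for $\tau\le1/\theta$ it is the failure of (ii). Since $B\epsilon/(\Lambda h)\le\bar N/\lambda$, we have $B\tau\le C\max\{B,\bar N^{1+1/p}/\lambda\}$. The left side of \eqref{eq:necessary} is therefore at most $C\Phi(\bar N)$, which proves the first assertion.

Now let $p=\infty$ and $B\le c_1^2s^2$, and assume only the guarantee for the best iterate. Conditions (i) and (ii) still fail. So $\theta=B/N<c_1$, and \eqref{eq:necessary} gives $B\tau>c_1s^2\ge2B$. Thus $\tau>2$. This is impossible for $\Lambda=\infty$, and otherwise implies $\tau\le2C_1\epsilon/(\Lambda h)$. Consequently $B/h\ge c\Lambda s^2/\epsilon$. Lemma \ref{lem:slow}(a) applies to the best iterate and yields $KB>B\Delta_f/(8\epsilon h)\ge c\Lambda\Delta_fs^2/\epsilon^2$.
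\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dimension}}]
For the upper bound, note that $\E\|\cE(X;\xi)\|_{S_2}^2=\|\Sigma(X)^{1/2}\|_{S_2}^2\le\sigma^2$. Orthogonality of martingale differences gives
\[
\E\|W_k\|_{S_1}^2\le m\,\E\|W_k\|_{S_2}^2\le m\sigma^2/N .
\]
So Lemma \ref{lem:moment} holds with $N/m$ in place of $\Phi(N)$, and the proof of Theorem \ref{thm:upper} applies with $N=Cms^2$.

For the lower bound, we first show that \eqref{eq:goal} fails on an $(R+1)\times(R+1)$ instance whenever condition (i) or (ii) of Theorem \ref{thm:ascent} holds. Use the notation of its proof with $d=R$, and add a coordinate $z$. Take
\[
f:=\varphi(u(y))-\kappa\arctan z,
\]
where $\kappa>0$ is small enough for Assumption \ref{asp}(a). The derivative in $z$ is returned exactly. It is negative, so $z_k=k\eta$. For coordinate $j$ of $y$, return the scaled gradient $\varphi'(u)+b\zeta^0_j+A_{i(j),t}\zeta^1_j$ with $t=\max\{0,\lfloor z/\eta\rfloor\}$. Assumption \ref{asp}(b) follows from \eqref{eq:budget}.

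Since $\varphi'\le a$, the scaled momentum in group $i$ is at most $a+Z_{i,k}$. Therefore
\[
u(y_k)\ge\frac\eta R\sum_{t<k}\sum_i\big(1-2\cdot\mathbf 1\{a+Z_{i,t}\ge0\}\big).
\]
If $u(y_k)<0$, more than half of these indicators equal one. By Lemma \ref{lem:skew} and Markov's inequality, this has probability at most $1/6$. Hence $\E\|\nabla f(X_k)\|_{S_1}\ge\frac56a>\epsilon$ for every $k$.

Now suppose that $(\eta,\theta,K)$ achieves \eqref{eq:goal} on all $m\times n$ instances, and let $B\le c_1^2s^2$. Smaller instances embed by ignoring the remaining entries. Case (i) needs only two rows, so $N>c_1s^2$ and $\theta<c_1$. Then $\tau:=\lfloor c_1s^2/B\rfloor$ satisfies condition (ii), and we must have $R+1>m$. This gives $N\ge RB\tau\ge mc_1s^2/2$. Lemma \ref{lem:slow}(b) now yields $KB\ge cTN\ge cmTs^2$.
\end{proof}

\appendix
\section*{Appendix}

\section{Related works}\label{apx:related}

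Dimension-free guarantees for sign and spectral descent with momentum usually rest on a noise bound with the same structure at all points. Examples are the coordinate-wise variances of \cite{bernstein}, the matrix covariance bound used in \cite{asgo,schattor}, and the adaptive variance of \cite{xie}. Under fixed bounds of this kind, \cite{tao1,tao2} prove matching lower bounds for signSGD and Muon. In the Euclidean case, the rate $\epsilon^{-4}$ is optimal among all methods under bounded variance \cite{arjevani}.

A second line of work assumes only a moment bound on the dual norm of the noise. In that setting, Xie et al.\ \cite{xie} prove a dimension-dependent lower bound for normalized steepest descent with momentum, which is the closest earlier result to ours. Zhang and Lin \cite{zhanglin} and H\"ubler, Pethick and Sra \cite{hubler} prove dimension-dependent lower bounds for general first-order methods in spectral geometry. In particular, $\min\{m,n\}L\Delta_f\sigma^2\epsilon^{-4}$ is the optimal rate under a second-moment bound in the nuclear norm \cite{zhanglin}. By (F1), Assumption \ref{asp}(b) implies such a moment bound, and it is strong enough for large batches to be dimension-free. Theorem \ref{thm:dimension} shows that small-batch Muon still pays the whole dimension factor.

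Pethick \cite{pethick} explains the preference of Schatten-$\infty$ methods for large batches by comparing convergence guarantees. Naganuma et al.\ \cite{naganuma} choose batch sizes from the nuclear norm of the square root of the current covariance. For $\Lambda=\infty$, our results show that a batch size of the corresponding order $\sigma^2/\epsilon^2$ is necessary for a dimension-free guarantee for Muon, whatever constant momentum is used.

Several of our ingredients have precedents. Skewed noise is known to defeat sign descent without momentum \cite{karimireddy}. Prescribing a trajectory and then interpolating an objective is the approach of \cite{drori}, and periodic trajectories are used against the heavy-ball method in \cite{goujaud}. The upper bound combines the inequality of \cite{schattor} with martingale type \cite{pisier}.

\begin{thebibliography}{99}\small

\bibitem{asgo} K.~An et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.

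\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem{bernstein} J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar. signSGD: Compressed optimisation for non-convex problems. In \emph{ICML}, 2018.

\bibitem{cutkosky} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem{drori} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{ICML}, 2020.

\bibitem{goujaud} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem{hubler} F.~H\"ubler, T.~Pethick, and S.~Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

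\bibitem{muon} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

\bibitem{karimireddy} S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In \emph{ICML}, 2019.

\bibitem{schattor} B.~Ma, J.~Zhang, and C.~He. Schattor: Schatten-family methods for deep learning optimization. arXiv:2606.15702, 2026.

\bibitem{mccandlish} S.~McCandlish, J.~Kaplan, D.~Amodei, and the OpenAI Dota Team. An empirical model of large-batch training. arXiv:1812.06162, 2018.

\bibitem{naganuma} H.~Naganuma, S.~Gupta, Y.~Briki, I.~Mitliagkas, I.~Rish, P.~Raman, and H.-J.~M. Shi. Adaptive batch sizes using non-Euclidean gradient noise scales for stochastic sign and spectral descent. arXiv:2602.03001, 2026.

\bibitem{pethick} T.~Pethick. When to use what Schatten-$p$ norm in deep learning? arXiv:2606.15268, 2026.

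\bibitem{pisier} G.~Pisier. \emph{Martingales in Banach Spaces}. Cambridge University Press, 2016.

\bibitem{tao1} H.~Tao, D.~Yu, and L.~Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

\bibitem{tao2} H.~Tao, D.~Yu, D.~Zou, and L.~Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

\bibitem{taylor} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM Journal on Optimization}, 27(3):1283--1313, 2017.

\bibitem{xie} S.~Xie, T.~Wang, B.~Wu, and Z.~Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

\bibitem{zhanglin} J.~Zhang and T.~Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

\end{thebibliography}
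\end{document}
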